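# Efficient estimation of weighted cumulative treatment effects over the whole follow-up without strict positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**: Debiased machine learning estimators of weighted restricted mean survival time and time lost are known to be asymptotically linear when the probabilities of treatment, survival and remaining uncensored are bounded away from zero. That assumption fails under poor overlap and at the end of follow-up. The conclusion is also too weak for early times and rare events, where the standard error is far below $n^{-1/2}$. We construct a cross-fitted estimator and bound its remainder at all restriction times simultaneously. None of the three probabilities needs a lower bound, and the tilting function may depend on the unknown propensity score. If the inverse at-risk probabilities have $r\in[2,3]$ moments over the observed events, the estimated curve is efficient when the fourth-mean Hellinger error of the learner is $o_P(n^{-(r+1)/(8r-8)})$. This rate is $n^{-1/4}$ for three moments and $n^{-3/8}$ for two, and no estimator can improve the exponent. Under a relative third-moment condition, the remainder is also uniformly negligible compared with the pointwise standard error, down to a slowly growing number of events. In that setting the ordinary debiased estimator can be biased by arbitrarily many standard errors.

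**Keywords**: Competing risks; Double/debiased machine learning; Hellinger distance; Limited overlap; Positivity; Rare events; Restricted mean survival time.

## 1 Introduction

A cumulative treatment effect curve is hardest to estimate at its two ends. Late in follow-up, few subjects remain at risk and the inverse probability weights are large. Early in follow-up, few events have occurred, so even a very small bias can exceed the standard error. The second difficulty affects the entire curve when the outcome is rare. Tilting the target population toward subjects in equipoise (Crump et al., 2006; Li et al., 2018) controls the treatment weights, but does nothing about censoring weights or scarce events.

Xu et al. (2023) developed double/debiased machine learning (DML; Chernozhukov et al., 2018) for the weighted restricted mean survival time (RMST) and restricted mean time lost (RMTL). Their main result, Theorem 3, gives asymptotic linearity uniformly in the restriction time. It has three limitations. First, the true and fitted probabilities of treatment, survival and remaining uncensored must be bounded away from zero. Second, their Condition 8 asks the fitted tilting function to have error $o_P(n^{-1/2})$, which in effect treats the tilt as known. Third, the remainder is only shown to be $o_P(n^{-1/2})$, which does not justify studentization where the variance is close to zero.

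Other work addresses parts of the problem. Westling et al. (2024) established uniform asymptotic linearity for unweighted survival curves under positivity. Wang et al. (2025) accounted for an estimated tilt, with uncensored outcomes and strict overlap. Tenkorang et al. (2026) dispensed with a lower bound on the censoring survival function by moving to a new target population. They consider one restriction time and keep the bounds on treatment and survival probabilities. For the uncensored average treatment effect, Dorn (2025) proved efficiency of a thresholded estimator under weak overlap when nuisance errors are measured in stronger norms. The pairing of three moments with fourth-power errors that appears below is the boundary case of his condition. Without covariates, limit theory on the whole time axis goes back to Gill (1983).

We remove all three limitations for smooth tilts, including overlap weights, without changing the estimand. Our central result is a remainder bound that holds at all times at once and scales with the difficulty of each time point. It yields the sharp trade-off between the tails of the weights and the accuracy of the learner. It also yields studentized asymptotic linearity from the early events to the end of the study. Two modifications of DML are involved. One is the familiar removal of extreme weights. The other, which to our knowledge is new, suspends the augmentation term until the fitted model has predicted enough events. Our condition on the learner is a Hellinger rate. It takes the place of the high-level remainder conditions of Xu et al. and is not implied by them, but Proposition 1 shows that nothing is lost in their setting.

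Section 2 defines the estimands. Section 3 gives the influence function and the estimator. Section 4 contains the remainder bound, its consequences and the matching lower bound. Section 5 works through two examples, and Section 6 discusses limitations. All proofs not given in the text are in the Supplementary Material.

## 2 Data and Estimands

### 2.1 Notations

We observe $n$ independent copies of $O=(X,A,\widetilde T,\widetilde J)\sim P$. Here $X$ is a covariate vector and $A$ is a binary treatment. For a failure time $T$ with cause $J$ and a censoring time $C$, we have $\widetilde T=\min(T,C)>0$ and $\widetilde J=J\,1(T\le C)$. Times may be continuous, discrete or mixed. The empirical mean is denoted by $P_n$.

Fix an arm $a$ and a set $\mathcal J$ of causes. Put $I_a=1(A=a)$ and
$$
N(t)=I_a1(\widetilde T\le t,\widetilde J\in\mathcal J),\qquad N^C(t)=I_a1(\widetilde T\le t,\widetilde J=0),
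$$
$$
R^C(t)=I_a\{1(\widetilde T>t)+1(\widetilde T=t,\widetilde J=0)\}.
$$

Let $Q$ be any law of $(A,\widetilde T,\widetilde J)$, and write $Qf$ for expectation under it. Define
$$
\pi=Q(A=a),\qquad y(t)=Q(A=a,\widetilde T\ge t),\qquad y^C(t)=QR^C(t).
$$
Let $\nu$, $\nu^E$ and $\nu^C$ be the subdistributions of $\widetilde T$ on $\{A=a\}$ intersected with $\{\widetilde J\in\mathcal J\}$, $\{\widetilde J\neq0\}$ and $\{\widetilde J=0\}$, respectively. On $\{y>0\}$, the hazards $d\Lambda=d\nu^E/y$ and $d\Lambda^C=d\nu^C/y^C$ have product integrals $S$ and $G$. With subscripts $-$ and $+$ for one-sided limits,
$$
y=\pi S_-G_-,\qquad dF:=S_-\,d\nu/y .
$$
The cumulative incidence function $F$ has total mass at most one.

Unless stated otherwise, $Q$ is the true conditional law given $X=x$, and we suppress $x$. A hat marks the same quantity computed from a fitted conditional law $\widehat Q$.

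### 2.2 Estimands and identification

The tilting function is $h(x)=H\{\pi(x),x\}$, where $H\ge0$ is known. Primes denote derivatives in $\pi$.

**Assumption 1.** (Smooth tilt) For $\pi\in[0,1]$ and all $x$, the quantities $H$, $|H'|$ and the Lipschitz constant of $H'$ are at most $C_H$. Moreover, $D:=E\{h(X)\}\ge d_0>0$.

This covers the whole population, the treated, the controls, overlap weights $H=\pi(1-\pi)$, and every bounded prespecified tilt. Entropy and matching weights are covered when the propensity score stays away from their nonsmooth points, since $H$ can then be smoothed near those points. The notation $\lesssim$ and $\asymp$ hides constants that depend only on $C_H$ and $d_0$, unless we say otherwise.

The weighted cumulative incidence and the weighted RMTL are
$$
\theta(t)=\frac{\Theta(t)}{D},\quad\text{where }\Theta(t)=E\{h(X)F(t\mid X)\},\qquad \psi(\tau)=\int_0^\tau\theta(t)\,dt .
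$$
When $\mathcal J$ contains all causes, the weighted RMST is $\tau-\psi(\tau)$. Under consistency, ignorability and conditionally independent censoring, these are the causal estimands of Xu et al. (2023), provided that counterfactual events of interest in the tilted population occur only where $y>0$.

We measure weak positivity by moments. Put $u=\pi+H(0,x)$ and
$$
m_r(t)=E\left\{\frac{u^{(r+1)/2}\,N(t)}{y(\widetilde T\mid X)^{r}}\right\},\qquad 2\le r\le3 .
$$
Since $u\ge y\ge y^2$, these moments are nondecreasing in $r$.

**Assumption 2.** (Moments) For a horizon $\tau^*<\infty$ and some $r\in[2,3]$, $\int_0^{\tau^*}m_r(t)^{2/(r+1)}dt<\infty$.

Strict positivity makes $m_3$ bounded. Assumption 2 is much weaker, and even allows $m_r(\tau^*)=\infty$. For overlap weights $u=\pi$, so
$$
m_r(t)\le E\int_0^t\frac{dF}{S_-^{\,r}\,G_-^{\,r-1}}, \tag{1}
$$
and this bound does not involve the propensity score.

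We state results for one arm. Theorems 1–3 and Proposition 2 carry over to the treatment contrast by subtracting the two influence functions and adding the two arms' bounds and moments.

## 3 Proposed methods

### 3.1 Efficient influence function

Let $\omega=H(\pi,x)/\pi$. For $y(t)>0$, define
$$
V(t)=\int_{(0,t)}\frac{dN^C-R^C\,d\Lambda^C}{y_+},\qquad W(t)=\frac{\omega}{G(t-)},\qquad U(t)=\frac{\omega'\,(I_a-\pi)+\omega V(t)}{G(t-)} .
$$
Thus $W(t)$ is the weight given to an event at time $t$, and $U(t)$ is the conditional influence function of that weight. Define a random signed measure $\zeta$ and a random variable $\chi$ by
$$
d\zeta=W\,dN+U\,d\nu,\qquad \chi=h+H'(\pi,X)(I_a-\pi).
$$
We write $\zeta(t)$ for the mass of $(0,t]$ and $|\zeta|(t)$ for the total variation on $(0,t]$.

**Theorem 1.** *Under Assumptions 1 and 2, $\psi(\tau)$ is pathwise differentiable in the nonparametric model for every $\tau\le\tau^*$. Its efficient influence function is*
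$$
\Phi_\tau=\int_0^\tau\varphi_t\,dt,\qquad \varphi_t=\frac{\zeta(t)-\theta(t)\chi}{D}.
$$

We write $\sigma^2(\tau)=E\Phi_\tau^2$ for the efficiency bound. The formula itself is not new. It combines the censoring augmentation of Robins and Rotnitzky (1992) with the term for an estimated tilt (Crump et al., 2006; Wang et al., 2025; Tenkorang et al., 2026). When $H'=0$, it corresponds to the influence function of Xu et al. Theorem 1 verifies it under our moment condition.

### 3.2 Debiased machine learning estimators

The estimator has one tuning parameter, a tolerance $b=b_n>0$.

**Step 1.** Split the sample into two halves. For each observation, compute all hatted quantities from a conditional law $\widehat Q$ fitted on the other half.

**Step 2.** On $\{\widehat y>0\}$, put $\widehat k=\widehat u^2/\widehat y^3$ and $\widehat K(s)=\int_{(0,s]}\widehat k\,d\widehat\nu$. For $\lambda>0$, define two subsets of $\{\widehat y>0\}$:
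$$
\mathcal A_\lambda=\{s:\widehat y(s)^2\ge\lambda\widehat u\},\qquad \mathcal B_\lambda=\{s:\widehat K(s)\ge\lambda^2\widehat k(s)^2\}.
$$
Set
$$
d\widehat\zeta_\lambda=1_{\mathcal A_\lambda}\left(\widehat W\,dN+1_{\mathcal B_\lambda}\widehat U\,d\widehat\nu\right),\qquad \widehat\Theta_\lambda(t)=P_n\widehat\zeta_\lambda(t). \tag{2}
$$

**Step 3.** For each $t$, start from the value $\widehat\Theta_1(t)$. For $\lambda=1/2,1/4,\ldots$ in turn, move the current value to the nearest point of
$$
[\widehat\Theta_\lambda(t)-b/\lambda,\ \widehat\Theta_\lambda(t)+b/\lambda]. \tag{3}
$$
Call the final value $\widehat\Theta(t)$.

**Step 4.** With $\widehat D=P_n\widehat\chi$, report $\widehat\theta(t)=\widehat\Theta(t)/\widehat D$ and $\widehat\psi(\tau)=\int_0^\tau\widehat\theta(t)\,dt$.

Step 3 is a version of Lepski's method (Lepski, 1991; Goldenshluger and Nemirovski, 1997). Lemma 2 gives $|\widehat\Theta_\lambda|\lesssim\lambda^{-1/2}$, so the value stops moving after $O\{\log(1/b)\}$ steps.

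**Remark 1.** The set $\mathcal A_\lambda$ ends a subject's contribution when the fitted at-risk probability becomes too small. The set $\mathcal B_\lambda$ has a different purpose. A fit with Hellinger error $e$ can invent event probability of order $e^2$, which may far exceed the true probability at early times. With bounded weights, $\mathcal B_\lambda$ withholds the augmentation until the fitted event probability reaches order $\lambda^2$. Section 5.2 shows that some such protection is needed.

Let $\widehat\Theta_0$ be the ordinary DML numerator, obtained by deleting both indicators in (2).

**Proposition 1.** *Suppose Assumption 1 holds, $nb_n\to0$, and $\widehat y(\tau^*\mid x)\ge c>0$ for all $x$ in both halves. Then, however inaccurate the fits are,*
$$
\sup_{t\le\tau^*}|\widehat\Theta(t)-\widehat\Theta_0(t)|=O(b_n^{2/3})=o(n^{-1/2}).
$$

Under fitted positivity, our estimator therefore inherits every root-$n$ result for the ordinary estimator $\widehat\Theta_0/\widehat D$. This includes results that allow unequal nuisance rates or step-function learners.

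## 4 Asymptotic properties

### 4.1 Asymptotic linearity

Let $e(x)^2=\int(\sqrt{dQ}-\sqrt{d\widehat Q})^2$ be the squared Hellinger distance between the true and fitted laws of $(A,\widetilde T,\widetilde J)$ given $X=x$. Let $\epsilon_n$ be the larger, over the two fits, of $\{\int e(x)^4dP(x)\}^{1/4}$.

**Condition 1.** $nb_n\to0$ and $\epsilon_n^4=o_P(b_n)$.

A suitable $b_n$ exists whenever $\epsilon_n=o_P(n^{-1/4})$. The choice $b_n=1/(n\log n)$ serves every learner with $\epsilon_n=o_P\{(n\log n)^{-1/4}\}$.

The condition concerns only the observed-data law, so it requires no extrapolation to arms or times that are rarely seen. For example, suppose that $(A,\widetilde T,\widetilde J)$ takes finitely many values, $X$ is uniform on $[0,1]$, and the square roots of the conditional probabilities are Lipschitz. A histogram with $n^{1/3}$ bins then has $\epsilon_n=O_P(n^{-1/3})$, however small those probabilities are. The reason is that a binomial proportion from $m$ trials satisfies $E(\sqrt{\widehat p}-\sqrt p)^4\le4/m^2$ for every $p$.

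The difficulty of time $t$ is measured by
$$
L_\lambda(t)=E\left[N(t)\min\left\{\frac{\lambda u^2}{y(\widetilde T\mid X)^3},\ \frac{\lambda^{1/2}u^{3/2}}{y(\widetilde T\mid X)^2}\right\}\right],\qquad \rho(t,b)=\inf_{\lambda>0}\left\{L_\lambda(t)+\frac b\lambda\right\}.
$$
A minimum is at most any weighted geometric mean of its two arguments. Hence, for every $r\in[2,3]$,
$$
L_\lambda(t)\le\lambda^{(r-1)/2}m_r(t),\qquad \rho(t,b)\le2\,b^{(r-1)/(r+1)}\,m_r(t)^{2/(r+1)}. \tag{4}
$$

**Theorem 2.** *(Remainder bound) Suppose Assumption 1 and Condition 1 hold. The law $P$ may change with $n$. For every $\alpha>0$ there is a constant $C_\alpha$ such that, for all large $n$, with probability at least $1-\alpha$,*
$$
|\widehat\theta(t)-\theta(t)-P_n\varphi_t|\le C_\alpha\,\rho(t,b_n)+\frac{\alpha}{n^2b_n}
$$
*and*
$$
|\widehat\psi(\tau)-\psi(\tau)-P_n\Phi_\tau|\le C_\alpha\int_0^\tau\rho(t,b_n)\,dt+\frac{\alpha\tau}{n^2b_n}, \tag{5}
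$$
*simultaneously for all $t>0$ and $\tau>0$ at which the right sides are finite.*

For the studentized result, fix $M<\infty$ and define
$$
\mathcal I_n=\left\{\tau>0:\ \int_0^\tau m_3(t)^{1/2}dt\le M\sigma(\tau)<\infty,\quad \frac{n\sigma^2(\tau)}{\tau^2}\ge(nb_n)^{-2}\right\}.
$$
The first requirement compares the third moment of the weights with the variance. In the second, $n\sigma^2(\tau)/\tau^2$ acts as the effective number of events by time $\tau$. For $b_n=1/(n\log n)$, it needs to be only $\log^2n$.

**Theorem 3.** *Suppose Assumption 1 and Condition 1 hold.*

*(a) (Efficiency without strict positivity) Let $P$ be fixed and satisfy Assumption 2. Take $b_n=n^{-3/2}$ if $r=2$, and $n^{-3/2}\le b_n=o(n^{-(r+1)/(2r-2)})$ if $r>2$. Then*
$$
\sup_{\tau\le\tau^*}|\widehat\psi(\tau)-\psi(\tau)-P_n\Phi_\tau|=o_P(n^{-1/2}).
$$
*Moreover, $\sqrt n(\widehat\psi-\psi)$ converges weakly in $C[0,\tau^*]$ to a centered Gaussian process with covariance $E(\Phi_s\Phi_t)$. A tolerance meeting all these requirements exists whenever*
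$$
\epsilon_n=o_P\big(n^{-(r+1)/(8r-8)}\big). \tag{6}
$$

*(b) (Studentized asymptotic linearity) With $P$ allowed to change with $n$,*
$$
\sup_{\tau\in\mathcal I_n}\frac{\sqrt n\,|\widehat\psi(\tau)-\psi(\tau)-P_n\Phi_\tau|}{\sigma(\tau)}\stackrel{P}{\longrightarrow}0 .
$$

### 4.2 Lower bounds

We use the structure-agnostic formulation of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). An estimator receives the sample and a fit of known accuracy, and may use them in any way.

**Theorem 4.** *Let $H$ satisfy Assumption 1, not depend on $x$, and have $H(1/2)\ge d_0$. Let $0<p\le1$, $0<g\le1/2$ and $0<\epsilon^2\le g\sqrt p$. For every $n$, there are a fixed fit $\widehat Q$ and a family $\mathcal P$ of laws, each satisfying*
$$
E\{e(X)^4\}\le\epsilon^4,\qquad m_r(3)\asymp pg^{1-r}\quad(2\le r\le3),\qquad \sigma^2(3)\asymp p/g,
$$
*such that every estimator $\widetilde\psi$ obeys*
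$$
\sup_{P\in\mathcal P}P\left\{|\widetilde\psi-\psi(3)|\ge\frac{\epsilon^2\sqrt p}{64g}\right\}\ge\frac13 .
$$
*In this family, $e\le1$, and $e$ vanishes outside a set of probability $p$.*

By (4), the lower bound is at least a constant times $\int_0^3\rho(t,\epsilon^4)\,dt$. The first term of (5) therefore has the right order in these families. Three special cases explain our conditions.

1. Take $g=\epsilon^{4/(r+1)}$ and $p=g^{r-1}$. Then $m_r(3)$ is bounded, and the unavoidable error is of order $\epsilon^{4(r-1)/(r+1)}$. If $\epsilon\,n^{(r+1)/(8r-8)}\to\infty$, no estimator is uniformly root-$n$ consistent. The exponent in (6) is thus sharp for every $r\in[2,3]$.

2. The unavoidable error is of order $(n\epsilon^4/g)^{1/2}$ standard errors. In the construction, $g$ is the probability of remaining under follow-up. So efficiency cannot be guaranteed once that probability falls well below $n\epsilon^4$.

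3. For $q<4$, take $g=1/2$, $\epsilon^2=g\sqrt p$ and $p=n^{-\beta}$ with $q/4<\beta<1$. The $L_q$ norm of $e$ is $o(n^{-1/4})$, yet the error is of order $\sqrt{np}\to\infty$ standard errors. The fourth mean in Theorem 3(b) cannot be replaced by a lower one.

### 4.3 Asymptotic inference

Using (2) with $\lambda=nb_n$, define
$$
\widehat\Phi_\tau=\widehat D^{-1}\left\{\int_0^\tau\widehat\zeta_{nb_n}(t)\,dt-\widehat\psi(\tau)\widehat\chi\right\},\qquad \widehat\sigma^2(\tau)=P_n\widehat\Phi_\tau^2 .
$$

**Proposition 2.** *In the setting of Theorem 3(b), for every deterministic sequence $\tau_n\in\mathcal I_n$,*
$$
\frac{\widehat\sigma(\tau_n)}{\sigma(\tau_n)}\stackrel{P}{\longrightarrow}1,\qquad \frac{\sqrt n\{\widehat\psi(\tau_n)-\psi(\tau_n)\}}{\widehat\sigma(\tau_n)}\stackrel{D}{\longrightarrow}\mathcal N(0,1).
$$

The coverage of the pointwise Wald interval therefore tends to its nominal level uniformly over $\mathcal I_n$.

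## 5 Examples

### 5.1 Staggered entry with arbitrary overlap

Take overlap weights and any propensity score with $D>0$. On $[0,\tau^*]$, suppose that $S\ge c$, that $F$ has a density between $c$ and $1/c$, and that
$$
G(t-\mid x)\ge c\,(1-t/\tau^*).
$$
This allows uniform entry into a study that closes after $\tau^*$ time units, in which case $G(\tau^*)=0$. In this subsection, constants may depend on $c$.

By (1), $m_3(t)\lesssim t/(1-t/\tau^*)$. Hence $\int_0^\tau m_3^{1/2}\lesssim\tau^{3/2}$ for all $\tau\le\tau^*$.

To bound the variance from below, put $Y=(\tau-T)_+1(J\in\mathcal J)$. Given $(X,A=a,T,J)$, the mean of $D\Phi_\tau$ is $\omega Y$ plus a function of $X$. Any square-integrable $Y$ satisfies $\operatorname{var}(Y)\ge P(Y=0)EY^2$, and $E(\pi\omega^2)\ge D^2$. Therefore
$$
\sigma^2(\tau)\ge D^{-2}E\{\pi\omega^2\operatorname{var}(Y\mid A=a,X)\}\gtrsim\tau^3 .
$$

Take $b_n=1/(n\log n)$ and any learner satisfying Condition 1. Theorem 3(a) applies on the closed interval $[0,\tau^*]$. Theorem 3(b) and Proposition 2 apply on $[C'\log^2n/n,\ \tau^*]$ for a constant $C'$. This range runs from the first $O(\log^2n)$ events to the day the study closes.

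### 5.2 Failure of ordinary DML with rare events

Suppose there are no covariates, $H=1$ and $\pi=\widehat\pi=1/2$. Up to time 3, let censoring occur only at time 1 and events only at time 2. Set
$$
G(1)=\tfrac12,\quad \widehat G(1)=\tfrac{1+\epsilon}2,\quad F(2)=n^{-9/10},\quad \widehat F(2)=\epsilon^2,\qquad \epsilon=n^{-3/10}.
$$
Strict positivity holds, and the Hellinger error is $O(\epsilon)=o(n^{-1/4})$.

Here $Q\widehat V(2)=1-G(1)/\widehat G(1)$, so the ordinary DML estimator of $\psi(3)=F(2)$ has bias
$$
\{1-G(1)/\widehat G(1)\}\{\widehat F(2)-F(2)\}\asymp n^{-9/10}.
$$
Its standard deviation and the efficient standard error are both of order $n^{-19/20}$. The bias is thus of order $n^{1/20}$ standard errors, although all weights are bounded.

On the other hand, $m_3(3)\asymp\sigma^2(3)\asymp n^{-9/10}$. With $b_n=1/(n\log n)$, Theorem 3(b) shows that the proposed estimator is asymptotically linear on the scale of the standard error, using the same fit.

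## 6 Discussion

Strict positivity can be replaced by a moment condition, at a cost in learner accuracy that we have determined exactly. With three moments, the usual exponent $1/4$ suffices. The same exponent suffices for rare events, provided the augmentation is restricted.

Several limitations remain. In continuous time, Condition 1 requires learners that estimate densities in time. For unsmoothed step-function fits we offer only Proposition 1. The tolerance must dominate the fourth power of the learner's error, and we do not estimate that error. Our lower bound is a worst-case statement, so particular laws may be easier than $\rho$ suggests. Finally, we have not calibrated variable-width simultaneous bands over the growing set $\mathcal I_n$, nor studied finite-sample performance.

# Supplementary Material: Proof of Theorems

In Sections A.1 and A.2, the covariate value and the laws $Q,\widehat Q$ are fixed. We write $\|f\|_Q=(Qf^2)^{1/2}$ and use two standard facts:
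$$
\big|\|f\|_Q-\|f\|_{\widehat Q}\big|\le e\sup|f|,\qquad \int|f|\,|dQ-d\widehat Q|\le e\,(\|f\|_Q+\|f\|_{\widehat Q}). \tag{7}
$$
They follow from the triangle and Cauchy–Schwarz inequalities, respectively. Put
$$
v=u/y,\qquad k=u^2/y^3,\qquad \overline W=\frac{u}{\pi G_-}=vS_- .
$$
Then $\overline W\le v$, $\overline W/\sqrt y\le\sqrt k$ and $\overline W\,d\nu/y=v\,dF$.

## A.1 Lemma 1

**Lemma 1.** *All functions below are evaluated at a time $t$.*

*(i) If $y>0$, then $0\le W\lesssim\overline W$, $QU=0$, $|U|\lesssim\overline W/y$ and $\|U\|_Q\lesssim\overline W/\sqrt y$.*

*(ii) If $\widehat y>0$ and $\delta=e/\sqrt{\widehat y}$, then*
$$
\|\widehat U\|_Q\lesssim\widehat{\overline W}(1+\delta)/\sqrt{\widehat y},\qquad |Q\widehat U|\lesssim\widehat{\overline W}\delta(1+\delta).
$$

*(iii) There is an absolute constant $\delta_0>0$ with the following property. If $\delta\le\delta_0$, then each of $\pi,u,y,\overline W$ is within a factor $1.1$ of its fitted version, and*
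$$
|W-\widehat W|\lesssim\overline W\delta,\qquad |W-\widehat W-Q\widehat U|\lesssim\overline W\delta^2,\qquad \|\widehat U-U\|_Q\lesssim\overline W\delta/\sqrt y .
$$

*Proof.* By Assumption 1, $H(\pi,x)\lesssim u$. Thus $\omega\lesssim u/\pi$ and $|\omega'|\lesssim u/\pi^2$. The Lipschitz constant of $\omega'$ on $[\pi/2,2\pi]\cap(0,1]$ is $\lesssim u/\pi^3$.

(i) The increments of $1/y$ telescope:
$$
\int_{(0,t)}\left(\frac{d\nu^E}{y\,y^C}+\frac{d\nu^C}{y^Cy_+}\right)=\frac1{y(t)}-\frac1\pi . \tag{8}
$$
Also $y_+=y^C(1-\Delta\Lambda^C)$, where $\Delta$ denotes a jump. The total variation $V^*$ of $dV$ on $(0,t)$ therefore satisfies
$$
V^*\le\frac{I_a}{y(t\wedge\widetilde T)}+\frac{I_a1(\widetilde T<t,\widetilde J=0)}{y^C(\widetilde T)}\le\frac2{y(t)} .
$$
By (8), the two summands have second moments at most $2/y(t)$ and $1/y(t)$. So $\|V^*\|_Q\le3/\sqrt{y(t)}$. Finally, $QV=0$ by the definition of $\Lambda^C$, $\|I_a-\pi\|_Q\le\sqrt\pi$, and $\pi\ge y(t)$. These facts give (i).

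(ii) Apply (i) under $\widehat Q$, and then (7).

(iii) By (7), any event with $\widehat Q$-probability at least $\widehat y(t)$ has probability ratio $1+O(\delta)$ under the two laws. This applies to $\pi$ and $y(t)$, and to $y^C(s)$ and $y(s+)$ for all $s<t$.

On $(0,t)$, define $d\Gamma=d(\Lambda^C-\widehat\Lambda^C)/(1-\Delta\widehat\Lambda^C)$. The mean measure of $d\widehat V$ is zero under $\widehat Q$ and equals $(y^C/\widehat y^C)\,d\Gamma$ under $Q$. The latter has total variation at most $\int\widehat V^*|dQ-d\widehat Q|$. This is $O(\delta)$ by (7) and the bounds on $\widehat V^*$. Hence
$$
|\Gamma|((0,t))\lesssim\delta,\qquad Q\widehat V(t)=\Gamma((0,t))+O(\delta^2).
$$

The Duhamel equation (Gill and Johansen, 1990) states that $R=G/\widehat G$ satisfies $R(s)=1-\int_{(0,s]}R_-\,d\Gamma$. Since $R$ is bounded on $(0,t)$, for small $\delta$ this gives $\sup_{s<t}|R(s)-1|\lesssim\delta$. Substituting back gives $R(t-)=1-\Gamma((0,t))+O(\delta^2)$. Thus
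$$
\frac1{G(t-)}=\frac{1+Q\widehat V(t)+O(\delta^2)}{\widehat G(t-)} .
$$
Multiply this by the expansion $\omega=\widehat\omega+\widehat\omega'(\pi-\widehat\pi)+O(\delta^2u/\pi)$, whose linear term is $O(\delta u/\pi)$. This proves the comparability claims and the first two bounds.

For the third bound, write
$$
d\widehat V-dV=(y_+/\widehat y_+-1)\,dV+(R^C/\widehat y^C)\,d\Gamma .
$$
Minkowski's inequality gives
$$
\|\widehat V(t)-V(t)\|_Q\lesssim\delta\|V^*\|_Q+\int_{(0,t)}\frac{\sqrt{y^C}}{\widehat y^C}\,d|\Gamma|\lesssim\frac{\delta}{\sqrt{y(t)}}.
$$
The other factors in $U$, namely $\omega$, $\omega'$, $I_a-\pi$ and $1/G_-$, change by $O(\delta)$ times $u/\pi$, $u/\pi^2$, $\pi$ and $1/G_-$, respectively. The third bound follows. ∎

## A.2 Lemma 2

Fix $\lambda>0$ and put $z=\sqrt{\lambda u}/y$. Since $u\lesssim1$,
$$
v=yz^2/\lambda,\qquad v\lesssim z/\sqrt\lambda,\qquad \lambda k=vz^2,\qquad \mathcal A_\lambda=\{\widehat z\le1\}. \tag{9}
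$$
Let $\ell=\int_{(0,t]}v\min(z,z^2)\,d\nu$. Its mean over $X$ is $L_\lambda(t)$.

**Lemma 2.** *Suppose $\ell<\infty$. Put $B=\ell+e^4/\lambda$ and $\xi=\widehat\zeta_\lambda-\zeta$. Then*
$$
|Q\xi(t)|\lesssim B,\qquad Q\{|\xi|(t)^2\}\lesssim\lambda^{-1/2}B. \tag{10}
$$
*In addition, $Q\{|\zeta|(t)^2\}\lesssim\lambda^{-1/2}(1+\ell)$, and $|\widehat\zeta_\lambda|(t)\lesssim\lambda^{-1/2}$ whether or not $\ell$ is finite.*

*Proof.* All sets of times are intersected with $(0,t]$, and we drop the subscript from $\mathcal A_\lambda$ and $\mathcal B_\lambda$. The case $B=0$ of (10) is trivial, so assume $B>0$.

*Preliminary bounds.* For a set $\mathcal S$ of times, Lemma 1(i) and Minkowski's inequality give
$$
\Big\|\int_{\mathcal S}|U|\,d\nu\Big\|_Q\lesssim\int_{\mathcal S}v\sqrt y\,dF\le\Big(\int_{\mathcal S}v^2y\,dF\Big)^{1/2}.
$$
Since $N$ jumps at most once,
$$
0\le Q\zeta(\mathcal S)\lesssim\int_{\mathcal S}v\,d\nu,\qquad Q\{|\zeta|(\mathcal S)^2\}\lesssim\int_{\mathcal S}uv\,dF\le\int_{\mathcal S}v^2d\nu. \tag{11}
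$$
The additional bound on $\zeta$ follows from $v\lesssim\lambda^{-1/2}\{1+\min(z,z^2)\}$ and $u\,dF\le v\,d\nu$. The bound on $\widehat\zeta_\lambda$ follows from $|\widehat U|\,d\widehat\nu\lesssim\widehat v\,d\widehat F$ and from $\widehat v\lesssim\lambda^{-1/2}$ on $\mathcal A$.

Now let $\mathcal F=\{s:\delta_0^2\widehat y(s)\le e^2\}$ and $\mathcal M=\mathcal A\setminus\mathcal F$. The set $\mathcal M$ is an initial interval, and Lemma 1(iii) applies throughout it. On the terminal interval $\mathcal F$, (7) gives $y,\widehat y\lesssim e^2$, and hence $\nu(\mathcal F)\lesssim e^2$. We split $\xi$ into three parts and prove (10) for each.

*Part 1: the measure $\zeta$ outside $\mathcal M$.* Where $z\ge1/2$, (9) gives
$$
v\lesssim v\min(z,z^2),\qquad v^2\lesssim\lambda^{-1/2}v\min(z,z^2).
$$
By (11), these times contribute $\lesssim\ell$ to the mean and $\lesssim\lambda^{-1/2}\ell$ to the second moment.

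A time outside both $\mathcal A$ and $\mathcal F$ has $\widehat z>1$, and so $z\ge1/2$. The remaining times therefore lie in $\mathcal F\cap\{z<1/2\}$. There, (9) gives $v\lesssim v_*:=\min(e^2/\lambda,\lambda^{-1/2})$. By (11), their contributions are at most constants times
$$
v_*e^2\le e^4/\lambda\qquad\text{and}\qquad v_*^2e^2\le\lambda^{-1/2}e^4/\lambda. \tag{12}
$$

*Part 2: the measure $\widehat\zeta_\lambda$ on $\mathcal A\cap\mathcal F$.* Here $\widehat v\lesssim v_*$. Since $\nu(\mathcal F)\lesssim e^2$, the term $\widehat W\,dN$ obeys the bounds (12).

Since $\delta\ge\delta_0$ on this set, Lemma 1(ii) gives
$$
|Q\widehat U|\,d\widehat\nu\lesssim e^2\,\widehat v\,d\widehat F,\qquad \|\widehat U\|_Q\,d\widehat\nu\lesssim e\,\widehat v\,d\widehat F .
$$
So the augmentation term obeys (12) as well.

*Part 3: the difference on $\mathcal M$.* On this set,
$$
d\xi=(\widehat W-W)\,dN+(\widehat U-U)\,d\nu+\widehat U\,(1_{\mathcal B}\,d\widehat\nu-d\nu).
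$$
Define
$$
K=\int_{\mathcal M}k\,d\nu,\qquad \mathcal E=\int_{\mathcal M}\widehat k^{1/2}\,|1_{\mathcal B}\,d\widehat\nu-d\nu| .
$$
We have $\int_{\mathcal M}\overline W\,d\nu/y=\int_{\mathcal M}v\,dF\le\sqrt K$ and $\int_{\mathcal M}\overline W^2d\nu/y\le K$. The first two terms of $d\xi$ together have mean $(\widehat W-W+Q\widehat U)\,d\nu$. Lemma 1(ii) and (iii) therefore give
$$
|Q\xi(\mathcal M)|\lesssim e^2\sqrt K+e\,\mathcal E,\qquad Q\{|\xi|(\mathcal M)^2\}\lesssim e^2K+\mathcal E^2 . \tag{13}
$$

Put $K_*=\min(B,1)/\lambda$ and $e_*=(\lambda B)^{1/4}\ge e$. We claim that
$$
K\lesssim K_*,\qquad \mathcal E\lesssim e_*\sqrt{K_*}. \tag{14}
$$
This will finish the proof, because $e_*^2\sqrt{K_*}\le B$ and $e_*^2K_*\le\lambda^{-1/2}B$.

On $\mathcal M$ we have $z\le2$, so (9) gives $\lambda K\lesssim\ell$. Next, $\nu\{y\le w\}\le w$ for every $w>0$. Summing over dyadic ranges of $y$ gives $\int_{\{y\ge w\}}y^{-3}d\nu\lesssim w^{-2}$. With $w=\sqrt{\lambda u}/2$, we get $K\lesssim1/\lambda$. This proves the first claim in (14). The same argument gives $\int_{\mathcal A}\widehat k\,d\widehat\nu\lesssim1/\lambda$.

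To bound $\mathcal E$, first take $s\in\mathcal M\cap\mathcal B$. The function $\widehat k$ is nondecreasing. By (7) and the definition of $\mathcal B$,
$$
\widehat K(s)\le2\int_{(0,s]}\widehat k\,d\nu+2e^2\widehat k(s)\lesssim K+\frac{e^2}{\lambda}\widehat K(s)^{1/2}.
$$
Hence $\widehat K(s)\lesssim K+e^4/\lambda^2\lesssim B/\lambda$. It follows that $\int_{\mathcal M\cap\mathcal B}\widehat k\,d\widehat\nu\lesssim K_*$. By the second inequality in (7), the set $\mathcal M\cap\mathcal B$ contributes $\lesssim e\sqrt{K_*}$ to $\mathcal E$.

It remains to treat $\mathcal M\setminus\mathcal B$. For $w>0$, the integral of $\widehat k\,d\widehat\nu$ over $\{w/2<\widehat k\le w\}\setminus\mathcal B$ is at most the supremum of $\widehat K$ on that set, which is at most $\lambda^2w^2$. That set therefore has $\widehat\nu$-mass at most $2\lambda^2w$. Summing over $w,w/2,\ldots$ gives
$$
\widehat\nu(\{\widehat k\le w\}\setminus\mathcal B)\le4\lambda^2w. \tag{15}
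$$
By (7), the $\nu$-mass of the set in (15) is at most $(e+2\lambda\sqrt w)^2$. Splitting at $\widehat k=w$ and using the Cauchy–Schwarz inequality,
$$
\int_{\mathcal M\setminus\mathcal B}\widehat k^{1/2}d\nu\lesssim\frac K{\sqrt w}+\sqrt K\,(e+\lambda\sqrt w).
$$
Choose $w=B^{1/2}\lambda^{-3/2}$. Then $\lambda\sqrt w=e_*$ and $\sqrt{K/w}\lesssim e_*$, which proves (14). ∎

Averaging (11) over $X$, and using $\theta\le1$ and $v\lesssim u^{3/2}/y^2$, we also obtain
$$
E\zeta(t)=\Theta(t),\qquad \theta(t)\lesssim\min\{1,m_2(t)\},\qquad E\varphi_t^2\lesssim m_2(t). \tag{16}
$$

## A.3 Lemma 3

The following is a standard type of bound for monotone processes (see van der Vaart and Wellner, 1996, Section 2.11). We include a direct proof.

**Lemma 3.** *Let $\xi_1,\ldots,\xi_m$ be independent copies of a random signed measure $\xi$, and let $\mathcal T$ be an initial interval of $(0,\infty)$. Then*
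$$
E\sup_{t\in\mathcal T}\Big|\frac1m\sum_{i=1}^m\{\xi_i(t)-E\xi(t)\}\Big|^2\lesssim\frac1m\sup_{t\in\mathcal T}E\{|\xi|(t)^2\}.
$$

*Proof.* By the Jordan decomposition, we may assume $\xi\ge0$. Put $Z_i=\xi_i(\mathcal T)$. By symmetrization, it suffices to bound the conditional second moment of $\sup_t|\sum_is_i\xi_i(t)|$, where the $s_i$ are independent random signs. Write
$$
\sum_is_i\xi_i(t)=\int_0^1\sum_is_iZ_i\,1\{\xi_i(t)>wZ_i\}\,dw .
$$
For fixed $w$, the index set of the inner sum increases with $t$. The inner sums are thus partial sums of the $s_iZ_i$, in an order that does not depend on the signs. Doob's inequality bounds their expected squared maximum by $4\sum_iZ_i^2$. Jensen's inequality in $w$ and monotone convergence in $t$ complete the proof. ∎

## A.4 Proof of Theorem 1

Let $dP_\eta=(1+\eta f)\,dP$, where $f$ is bounded with mean zero. In this proof, constants may depend on $f$. The conditional laws under $P_\eta$ and $P$ have density ratio $1+O(\eta)$. Hence their Hellinger distance is $O(|\eta|)$, and $L_\lambda$ changes by at most a constant factor.

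Let $\zeta_\lambda$ be (2) computed from $P$. Apply Lemma 2 with fit $P$, once with true law $P_\eta$ and once with true law $P$. This gives
$$
\Theta_\eta(t)-\Theta(t)=\eta E\{f\zeta_\lambda(t)\}+O\{L_\lambda(t)+\eta^4/\lambda\},\qquad E\{\zeta_\lambda(t)-\zeta(t)\}^2\lesssim\lambda^{-1/2}L_\lambda(t).
$$
Times with $m_r(t)=0$ contribute nothing. At the other times, choose $\lambda=\{\eta^4/m_r(t)\}^{2/(r+1)}$. By (4), the first error term is
$$
O\big\{|\eta|^{4(r-1)/(r+1)}m_r(t)^{2/(r+1)}\big\}.
$$
Its integral over $[0,\tau]$ is $o(\eta)$, since $4(r-1)/(r+1)\ge4/3$.

The quantity $\lambda^{-1/2}L_\lambda(t)$ is at most $m_2(t)$. When $m_2(t)<\infty$, it tends to zero with $\lambda$ by dominated convergence. Also, $m_2^{1/2}\le1+m_r^{2/(r+1)}$ is integrable. A second use of dominated convergence shows that $\int_0^\tau\Theta_\eta(t)\,dt$ has derivative $E\{f\int_0^\tau\zeta(t)\,dt\}$ at $\eta=0$.

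Taylor expansion of $H$ gives $D_\eta-D=\eta E(f\chi)+O(\eta^2)$. By the quotient rule, the derivative of $\psi(\tau)$ is $E(f\Phi_\tau)$. By (16), $\Phi_\tau$ has mean zero and finite variance. Bounded scores are dense among all mean-zero square-integrable functions, so $\Phi_\tau$ is the efficient influence function. ∎

## A.5 Proof of Proposition 1

We first record a property of Step 3.

> **(P)** If a number $c_0$ belongs to the intervals (3) for all dyadic levels at most $\lambda$, where $\lambda\le1$ is dyadic, then $|\widehat\Theta(t)-c_0|\le2b/\lambda$.

Indeed, after the step at level $\lambda$, the current value and $c_0$ lie in a common interval of length $2b/\lambda$. Later projections are onto intervals that contain $c_0$, so they cannot increase the distance.

Under the hypothesis, $\widehat k$ and $\widehat U$ are bounded on $(0,\tau^*]$, and $\mathcal A_\lambda$ contains this interval for all small $\lambda$. By (15), $|\widehat\Theta_\lambda(t)-\widehat\Theta_0(t)|\le C_1\lambda^2$, with $C_1$ depending on $c$. Thus $\widehat\Theta_0(t)$ belongs to (3) whenever $\lambda\le(b/C_1)^{1/3}$. Property (P) gives the result. ∎

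## A.6 Proof of Theorem 2

Write $b=b_n$ and fix a small $\gamma\in(0,1)$. Let $\lambda_0$ be the dyadic number in $[(nb)^2/\gamma,\,2(nb)^2/\gamma)$. It is at most one for large $n$. For dyadic $\lambda\le\lambda_0$, define the initial interval
$$
\mathcal T_\lambda=\{t:\lambda L_\lambda(t)\le\gamma b\}.
$$
These intervals grow as $\lambda$ decreases.

*A good event.* Consider one half of the sample and condition on the other. Suppose its fit satisfies $\int e^4dP\le\gamma b$, which holds with probability tending to one. For $t\in\mathcal T_\lambda$, Lemma 2 gives
$$
|E\xi(t)|\lesssim\gamma b/\lambda,\qquad E\{|\xi|(t)^2\}\lesssim\gamma b\lambda^{-3/2}.
$$
For small $\gamma$, the first quantity is at most $b/(2\lambda)$. By Lemma 3 and Chebyshev's inequality, the half-sample mean of $\xi(t)$ exceeds $b/\lambda$ in absolute value somewhere on $\mathcal T_\lambda$ with probability $\lesssim\gamma\sqrt\lambda/(nb)$. The sum of these probabilities over dyadic $\lambda\le\lambda_0$ is $\lesssim\sqrt\gamma$.

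Lemma 2 also gives $E\{|\zeta|(t)^2\}\lesssim\lambda^{-1/2}(1+b/\lambda)$ on $\mathcal T_\lambda$. By Lemma 3, $|P_n\zeta(t)-\Theta(t)|$ exceeds $\sqrt n\,b/\lambda$ somewhere on $\mathcal T_\lambda$ with probability $\lesssim(\lambda^{3/2}+b\lambda^{1/2})/(nb)^2$. The sum of these probabilities is $\lesssim\gamma^{-3/2}nb+\gamma^{-1/2}n^{-1}$, which tends to zero.

Therefore, with probability at least $1-O(\sqrt\gamma)-o(1)$,
$$
|\widehat\Theta_\lambda(t)-P_n\zeta(t)|\le b/\lambda,\qquad |P_n\zeta(t)-\Theta(t)|\le\sqrt n\,b/\lambda \tag{17}
$$
for all dyadic $\lambda\le\lambda_0$ and all $t\in\mathcal T_\lambda$.

*The numerator.* Fix $t$ with $\rho(t,b)<\infty$, so that $\lambda L_\lambda(t)\to0$ as $\lambda\to0$. Let $\lambda$ be the largest dyadic number at most $\lambda_0$ with $t\in\mathcal T_\lambda$. Put $w(t)=b/\lambda$.

If $\lambda=\lambda_0$, then $w(t)\le\gamma/(n^2b)$. Otherwise $L_{2\lambda}(t)>\gamma b/(2\lambda)$. In that case, every $\lambda'\ge2\lambda$ has $L_{\lambda'}(t)>\gamma w(t)/2$, and every $\lambda'<2\lambda$ has $b/\lambda'>w(t)/2$. So $\rho(t,b)\ge\gamma w(t)/2$. In both cases,
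$$
w(t)\le\frac2\gamma\,\rho(t,b)+\frac{\gamma}{n^2b}. \tag{18}
$$
On the event (17), property (P) gives $|\widehat\Theta(t)-P_n\zeta(t)|\le2w(t)$.

*The denominator.* Assumption 1 and $|\widehat\pi-\pi|\le2e$ give $|\widehat\chi-\chi|\lesssim e$ and $|Q\widehat\chi-h|\lesssim e^2$. Conditioning on the training half,
$$
\widehat D-P_n\chi=O_P(\sqrt b+b^{1/4}n^{-1/2})=O_P(\sqrt b+n^{-1}),\qquad \widehat D-D=O_P(n^{-1/2}).
$$
Since $z^2\ge\lambda$, we have $L_\lambda(t)\gtrsim\min(\lambda,1)\,\theta(t)$ for every $\lambda>0$. Considering $\lambda\ge\sqrt b$ and $\lambda<\sqrt b$ separately shows that $\sqrt b\,\theta(t)\lesssim\rho(t,b)$.

*The ratio.* We have the identity
$$
\widehat\theta(t)-\theta(t)-P_n\varphi_t=\frac{\widehat\Theta(t)-P_n\zeta(t)-\theta(t)(\widehat D-P_n\chi)}{\widehat D}+\frac{D-\widehat D}{\widehat D}\,P_n\varphi_t .
$$
On the event (17), $D|P_n\varphi_t|\le\sqrt n\,w(t)+|P_n\chi-D|$. The remainder is therefore at most
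$$
Z_n\{w(t)+\rho(t,b)+n^{-1}\},
$$
where $Z_n=O_P(1)$ depends on neither $t$ nor $\gamma$.

Choose $z_\alpha$ so that $P(Z_n>z_\alpha)\le\alpha/3$ for large $n$. Then choose $\gamma\le\alpha/(2z_\alpha)$ so small that (17) fails with probability at most $2\alpha/3$ for large $n$. Since $n^{-1}=o\{1/(n^2b)\}$, inequality (18) yields the first assertion. Integrating in $t$ gives (5). ∎

## A.7 Proof of Theorem 3

(a) Since $b_n\ge n^{-3/2}$, the last term in (5) is at most $\alpha\tau^*n^{-1/2}$, and $\alpha$ is arbitrary. It remains to show that $\int_0^{\tau^*}\rho(t,b_n)\,dt=o(n^{-1/2})$. For $r>2$, this follows from (4).

For $r=2$, recall from Section A.4 that $L_\lambda(t)=o(\sqrt\lambda)$ whenever $m_2(t)<\infty$. Taking $\lambda=M'b^{2/3}$ with $M'$ arbitrarily large shows that $\rho(t,b)/b^{1/3}\to0$ as $b\to0$. By (4), this ratio is dominated by the integrable function $2m_2(t)^{2/3}$. The integral is therefore $o(b_n^{1/3})=o(n^{-1/2})$.

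The finite-dimensional distributions of $\sqrt nP_n\Phi_\tau$ converge by the central limit theorem. For a partition of $[0,\tau^*]$ into intervals $\mathcal S_j$, Minkowski's inequality and (16) give
$$
E\max_j\Big(\int_{\mathcal S_j}|\sqrt nP_n\varphi_t|\,dt\Big)^2\lesssim\sum_j\Big(\int_{\mathcal S_j}m_2(t)^{1/2}dt\Big)^2 .
$$
The right side does not depend on $n$ and tends to zero with the mesh. This proves tightness.

Finally, (6) says that $\epsilon_n^4=o_P(n^{-(r+1)/(2r-2)})$. For $r=2$, this is Condition 1. For $r>2$, take $b_n$ to be $n^{-(r+1)/(2r-2)}$ times a sequence that tends to zero slowly enough.

(b) Apply (4) with $r=3$. On the event of Theorem 2, for every $\tau\in\mathcal I_n$, the studentized remainder is at most
$$
2C_\alpha M\sqrt{nb_n}+\frac{\alpha\tau}{n^{3/2}b_n\sigma(\tau)}\le2C_\alpha M\sqrt{nb_n}+\alpha .
$$
Since $nb_n\to0$ and $\alpha$ is arbitrary, the result follows. ∎

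## A.8 Proof of Theorem 4

We use a random-sign mixture in the manner of Robins and Ritov (1997). Let $X$ be uniform on $[0,1]$ and let $\pi=1/2$. Divide $[0,p]$ into $3n^2$ equal blocks. Let $s(x)$ equal $+1$ on one half of each block and $-1$ on the other, with either orientation allowed in each block. Put
$$
\eta^2=\frac{\epsilon^2}{16g\sqrt p}\le\frac1{16}.
$$

Fix $j\in\mathcal J$. Under $P_s$, subjects with $X=x\le p$ and $A=a$ have the following outcome distribution.

| $(\widetilde T,\widetilde J)$ | $(1,0)$ | $(2,j)$ | $(4,0)$ |
|---|---|---|---|
| Probability | $1-g-g\eta s(x)$ | $g/2$ | $g/2+g\eta s(x)$ |

All other subjects have outcome $(4,0)$. Let $P^0$ be the law with $\eta$ replaced by zero, and let $\widehat Q$ be its conditional law. The family $\mathcal P$ consists of $P^0$ and all the $P_s$.

For $x\le p$,
$$
e(x)^2\le\frac12\left\{\frac{g^2\eta^2}{1-g}+2g\eta^2\right\}\le\frac32g\eta^2,
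$$
and $e(x)=0$ otherwise. Hence $e\le1$ and $E\{e(X)^4\}\le\epsilon^4$.

Events have total probability $pg/4$ and occur where $y\asymp g$. So $m_r(3)\asymp pg^{1-r}$, and (16) gives $\sigma^2(3)\lesssim p/g$. For the reverse bound, the set $\{X\le p,A=a,\widetilde T>1\}$ has probability $pg/2$. On it, given $X$, the variable $\Phi_3$ takes two values that differ by $W(2)/D\asymp1/g$. Each has conditional probability at least $1/3$. Thus $\sigma^2(3)\gtrsim p/g$.

The tilt is constant, and $F(2\mid x)=1/[2\{1+\eta s(x)\}]$ for $x\le p$. Therefore $\psi(3)=p/2$ under $P^0$, while $\psi(3)=p/\{2(1-\eta^2)\}$ under every $P_s$. The difference is at least $p\eta^2/2=\epsilon^2\sqrt p/(32g)$.

Now draw the block orientations independently and uniformly. Given covariates of which no two share a block, the mixture has the same conditional law for the sample as $P^0$. Two covariates share a block with probability at most $1/3$. So the total variation distance between the two sample laws is at most $1/3$.

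Consequently, the two probabilities that an estimator errs by at least half the difference sum to at least $2/3$. One of them is at least $1/3$, which proves the theorem. ∎

## A.9 Proof of Proposition 2

Write $\tau=\tau_n$, $\sigma=\sigma(\tau_n)$ and $b=b_n$. Membership in $\mathcal I_n$ gives $\tau/(\sqrt n\sigma)\le nb$.

By Lemma 1(i), $(Q|U|^3)^{1/3}\lesssim\overline Wy^{-2/3}$. Arguing as for (11),
$$
Q\{|\zeta|(t)^3\}\lesssim\int_0^tv^3d\nu+\Big(\int_0^tvy^{1/3}dF\Big)^3\lesssim\int_0^tk\,d\nu .
$$
Together with (16), this gives $E|\varphi_t|^3\lesssim m_3(t)$. The Minkowski and Hölder inequalities then give
$$
E|\Phi_\tau|^3\lesssim\Big(\int_0^\tau m_3^{1/3}\Big)^3\le\tau\Big(\int_0^\tau m_3^{1/2}\Big)^2\le M^2\tau\sigma^2 .
$$
The Lyapunov ratio $E|\Phi_\tau|^3/(\sqrt n\sigma^3)$ is thus $\lesssim M^2nb\to0$. Hence $\sqrt nP_n\Phi_\tau/\sigma$ is asymptotically standard normal. The same bound gives $P_n\Phi_\tau^2/\sigma^2\to1$ in probability, by the von Bahr–Esseen inequality with exponent $3/2$.

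For the variance estimator, let $\xi=\widehat\zeta_{nb}-\zeta$ and write
$$
\widehat D\widehat\Phi_\tau-D\Phi_\tau=\int_0^\tau\xi(t)\,dt-\{\widehat\psi(\tau)-\psi(\tau)\}\widehat\chi-\psi(\tau)(\widehat\chi-\chi).
$$
Condition on a fit with $\int e^4dP\le b$. By Lemma 2 and (4), the first term has $L_2(P)$ norm
$$
\lesssim(nb)^{1/4}\int_0^\tau m_3^{1/2}+\tau\sqrt b\,(nb)^{-3/4}\le\{M(nb)^{1/4}+(nb)^{3/4}\}\sigma=o(\sigma).
$$
The second term is uniformly $O_P(\sigma/\sqrt n)$, by Theorem 3(b) and the boundedness of $\widehat\chi$. For the third term, (16) gives $\psi(\tau)\lesssim\int_0^\tau m_3^{1/2}\le M\sigma$, and $|\widehat\chi-\chi|\lesssim e$.

By Markov's inequality, all three terms have empirical $L_2$ norm $o_P(\sigma)$. Since $\widehat D/D\to1$ in probability, so does $\widehat\sigma(\tau)/\sigma$. Theorem 3(b) and Slutsky's theorem complete the proof. ∎
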